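# How hard can it be to learn the connectivity of a hidden vertex set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a uniform subset of $[n]$, or a uniform subset of size $n/2$, and label a graph $X$ by whether $X[S]$ is connected. We ask how hard the law of $X$ can make this problem, and show that the answer is quasi-polynomial. For every law, a net of size $\exp(\operatorname{polylog} n)$ built from that law reaches accuracy $1-o(1)$ in one gradient step. For one law, noisy gradient descent with clipped gradients needs resources $n^{\Omega(\log n)}$, counting the inverse noise level as a resource. The upper bound rests on a result about site percolation: in every $n$-vertex graph, connectivity of the induced subgraph has polylogarithmic total influence.

## 1. Introduction and definitions

Our starting point is a manuscript of Bamas [2], which continues work of Abbe and Sandon [1] on the limits of gradient descent. Its Section 5 considers the class $\mathcal F=\{c_s \mid s\subseteq[n]\}$, where for a graph $X$ on $[n]$

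$$c_s(X)=\begin{cases}+1&\text{if } X[s]\text{ is connected,}\\-1&\text{otherwise.}\end{cases}$$

We count the empty graph as connected. The plan in [2] is to prove this class unlearnable by showing that its cross predictability is small, and an Erdős–Rényi input is suggested for the purpose. We let an adversary choose the input law, and ask *how hard any random graph can make the problem.*

**1.1. Definition.** The hidden set $S$ has the *uniform prior* if it is uniform among all subsets of $[n]$. It has the *balanced prior*, which is the one in [2], if $n$ is even and it is uniform among subsets of size $n/2$. The input $X\sim\mathcal P_X$ is independent of $S$. With inner products and projections taken in $L^2(\mathcal P_X)$, and $S'$ an independent copy of $S$, the quantities studied in [1, 2] are

$$\mathrm{Pred}=\mathbb E\langle c_S,c_{S'}\rangle^2,\qquad c(\mathcal F,E)=\mathbb E\|\pi_E(c_S)\|^2 .$$

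**1.2. Definition.** Consider a net with $m$ trainable weights, any other weights being frozen. *Noisy gradient descent* starts from weights independent of $S$ and performs $\tau$ updates

$$w^{t+1}=w^t-\gamma_t\Big(\mathbb E_X\big[\nabla_w L(\mathrm{eval}_{w^t}(X),c_S(X))\big]_\Lambda+\zeta_t\Big).$$

Here $[\cdot]_\Lambda$ clips each coordinate to $[-\Lambda,\Lambda]$, and the $\zeta_t\sim\mathcal N(0,\sigma^2I)$ are independent. The *accuracy* is the probability that the sign of the final output on a fresh $X$ equals $c_S(X)$. The *cost* is $m\tau\Lambda^2/\sigma^2$. The net may depend on $\mathcal P_X$.

If the adversary could also choose the prior, a standard encoding of parities would make the problem exponentially hard. Take vertices $(i,e)$ and $(i,b,e)$ for $i\in\mathbb Z_k$ and $b,e\in\mathbb F_2$. In the graph $X_x$, join $(i,b,e)$ to $(i,e)$ and to $(i+1,e+bx_i)$. Let $s_y$ consist of all the vertices $(i,e)$ and $(i,y_i,e)$. Then $X_x[s_y]$ is connected exactly when $\sum_i x_iy_i$ is odd.

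For the two priors above, exponential hardness is impossible. We show the following.

- For every graph $G$, the function $f_G(s)=c_s(G)$ has total influence $O(\log^a n)$, where $a$ is an absolute constant (Theorem 2.1).
- Under either prior and every input law, one gradient step on a net of quasi-polynomial size gives accuracy $1-o(1)$ (Theorem 3.1).
- Under either prior and a suitable input law, constant advantage requires cost $n^{\Omega(\log n)}$ (Theorem 4.1).
- Under the uniform prior, $\mathrm{Pred}=\Omega(n^{-2})$ for every input law (Theorem 5.1). For this prior, the criterion of superpolynomially small cross predictability therefore never applies.

The first statement is the main one. Since $f_G$ is nearly monotone, the classical argument for monotone functions [5] gives influence $O(\sqrt n)$, which is the best earlier general bound that we know of. Margulis [14] showed that high edge connectivity forces a sharp threshold for edge percolation, whereas our result limits how sharp a threshold can be.

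The closest work concerns vertex sampling. Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [8] proved that a $p$-random vertex set of a $k$-connected graph is connected with high probability once $kp^2\gg\log n$; see also [9]. Thus a graph whose samples are often disconnected has a small separator, but this does not bound the influence. From [8] we borrow the idea of merging components in rounds along short paths. The separate treatment of vertices that touch many components resembles the treatment of large hyperedges by Cen, Li and Panigrahi [7].

We use standard Fourier analysis on subsets of $[n]$ [15]. The characters are $\chi_\alpha=\prod_{v\in\alpha}\chi_v$, where $\chi_v(s)=1$ if $v\in s$ and $-1$ otherwise.

## 2. Connectivity has small influence

For a graph $G$, let $\mathrm{piv}(s)=\{v\in s \mid f_G(s\setminus v)\ne f_G(s)\}$.

**Theorem 2.1.** *There is an absolute constant $a$ with the following property. If $G$ is any graph on $n\ge2$ vertices and $S_p$ contains each vertex independently with probability $p\le 2/3$, then*

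$$\mathbb E|\mathrm{piv}(S_p)|=O(\log^a n).$$

*In particular, $\sum_\alpha|\alpha|\hat f_G(\alpha)^2=2\,\mathbb E|\mathrm{piv}(S_{1/2})|=O(\log^a n)$.*

We prove this by a recursion that lowers a size parameter from $N$ to $N^{1-\Omega(1)}$ at the price of a constant factor. The recursion needs a more general setting.

An *instance* is a graph $G$ with a set $P$ of *permanent* vertices. The other vertices are *free*. Give the free vertices independent uniform arrival times $U_v\in[0,1]$, and put $U_v=0$ on $P$. In this section $S_p=\{v\mid U_v\le p\}$ and $S=S_{1/2}$.

For a vertex set $A$, let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$, and let $\bar A=A\cup\partial A$. The *pieces* of a set $s$ are

- the components of $G[s]$, and
- the singletons $\{x\}$ with $x\notin\bar s$, which we call *strays*.

Pieces are disjoint, and we write $\nu(s)$ for their number. Let $\mathrm{cut}(s)=\mathrm{piv}(s)$ if $G[s]$ is connected, and $\mathrm{cut}(s)=\emptyset$ otherwise. The quantity to be bounded is

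$$b(N)=\sup\big\{\mathbb E|\mathrm{cut}(S)\setminus P| \;:\; (G,P)\text{ is an instance with }\nu(P)\le N\big\}.$$

**Claim 2.2.** *If $s\subseteq s'$, then every piece of $s'$ contains a piece of $s$, and hence $\nu(s')\le\nu(s)$. Moreover, $|\mathrm{cut}(s')\setminus s|\le3\nu(s)$. In particular, $b(N)\le 3N$.*

*Proof.* A stray of $s'$ is a stray of $s$. A component of $s'$ that meets $\bar s$ contains a component of $s$, and any other component consists of strays of $s$.

For the second part we use the usual way of connecting a dominating set. Assume that $G[s']$ is connected, and let $D$ consist of $s$ and the strays of $s$ lying in $s'$. Then $D$ dominates $G[s']$ and has at most $\nu(s)$ components. While $D$ is disconnected, two of its components are at distance at most 3 in $G[s']$, and we join them by adding at most two vertices. The final set is connected and dominating, so it contains $\mathrm{cut}(s')$. It has at most $3\nu(s)$ vertices outside $s$. □

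**Claim 2.3.** *If an instance has at most $h$ free vertices and $\nu(P)\le N$, where $N\ge1$, then*

$$\mathbb E|\mathrm{cut}(S)\setminus P|\le b(h)+\log_2N+2.$$

*Proof.* Define a graph $G'$ on the free vertices by joining two of them if they are adjacent in $G$ or have neighbours in a common component of $G[P]$. Say that a set of free vertices *covers* if it meets $\partial B$ for every component $B$ of $G[P]$.

Let $t=S\setminus P$ and $v\in\mathrm{cut}(S)\setminus P$. Then $G'[t]$ is connected and $t$ covers, and one of these properties fails for $t\setminus v$. The first kind of failure contributes at most $b(h)$ to the expectation.

The second kind is bounded as for the average sensitivity of a CNF [4]. Count the pairs $(t,v)$ through $t'=t\setminus v$. Given $t'$, every possible $v$ lies in every boundary $\partial B$ that $t'$ misses. A uniform $t'$ misses some boundary of size at least $j$ with probability at most $N2^{-j}$. The contribution is therefore at most $\sum_{j\ge1}\min(1,N2^{-j})\le\log_2N+2$. □

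Now fix an instance with $\nu(P)\le N$, where $N$ exceeds a sufficiently large absolute constant. Put

$$d=\lceil\ln N\rceil,\qquad R=\lfloor d/20\rfloor,\qquad p_r=0.4+r/d\quad(0\le r\le R),$$

so that $p_R\le0.45$. A piece of $S_{p_r}$ is called an *$r$-piece*. Its set of *exits* is

$$Z(A)=\begin{cases}\{u\in\partial A \mid u\text{ has a neighbour outside }\bar A\}&\text{if $A$ is a component,}\\ \partial A&\text{if $A$ is a stray.}\end{cases}$$

No exit of an $r$-piece lies in $S_{p_r}$. A piece is *narrow* if it has at most $d$ exits. An $r$-piece is *clean* if it contains no narrow $j$-piece with $j\le r$; in particular, it is not itself narrow. Let $Y_r$ be the number of clean $r$-pieces.

**Claim 2.4.** $\mathbb EY_R\le2N^{1-1/160}$.

*Proof.* Call an $r$-piece *absorbed* if it lies in no $(r+1)$-piece, or lies in one together with another $r$-piece. A clean $(r+1)$-piece contains at least one $r$-piece, and all those that it contains are clean. Hence

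$$Y_{r+1}\le Y_r-\tfrac12\,\#\{\text{absorbed clean $r$-pieces}\}.$$

Fix a set $A$ and condition on its being a clean component of $S_{p_r}$. This event is the intersection of $\{U_u>p_r\text{ for all }u\in\partial A\}$ with an event depending only on the times in $A$. So the times on $\partial A$ are independent and uniform in $(p_r,1]$, and the times outside $\bar A$ keep their original law.

There are more than $d$ exits, so with probability at least $1-1/e$ one of them arrives by time $p_{r+1}$. Take the first such exit $u$, and a fixed neighbour $v\notin\bar A$ of $u$. Independently, $v\in S_{p_r}$ with probability at least $0.4$. In that case $u$ joins $A$ to another component. Thus $A$ is absorbed with probability at least $0.4(1-1/e)>1/4$.

Next condition on $\{x\}$ being a clean stray of $S_{p_r}$. With probability at least $1-1/e$, a neighbour $u$ of $x$ arrives by time $p_{r+1}$. If $x\notin S_{p_{r+1}}$, then $x$ lies in no $(r+1)$-piece. Otherwise its component contains $u$, which at time $p_r$ was a stray or was adjacent to a component. In both cases $\{x\}$ is absorbed.

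Summing over all possible pieces gives $\mathbb EY_{r+1}\le\frac78\mathbb EY_r$. Since $Y_0\le N$ and $R\ge(\ln N)/20-1$, the claim follows. □

It remains to control narrow pieces. If many of them have disjoint exits, some should remain cut off at time $1/2$. The obstacle is that they may all share a few exits, so we set those exits aside.

Let $H_r$ be the set of vertices that are exits of at least $\sqrt N$ narrow $r$-pieces, and let $H=\bigcup_{r\le R}H_r$. Then $|H_r|\le d\sqrt N$ and $|H|\le N^{2/3}$. A narrow $r$-piece $A$ is *neglected* if $Z(A)\cap H_r\cap S=\emptyset$. Let $W_r$ be the number of neglected $r$-pieces.

**Claim 2.5.** *For every $r\le R$, we have $\mathbb P(G[S]\text{ is connected and }W_r>N^{0.9})\le N^{-2}$.*

*Proof.* Condition on $S_{p_r}$ and then on $S\cap H_r$. This determines the neglected $r$-pieces, and we assume that $W_r>N^{0.9}$. The vertices outside $S_{p_r}\cup H_r$ belong to $S$ independently with probability

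$$\frac{1/2-p_r}{1-p_r}\in\Big[\frac1{11},\frac16\Big].$$

Discard the strays that lie in $H_r$. Say that a remaining neglected piece $A$ *survives* if $A\subseteq S$ and $Z(A)\cap S=\emptyset$. This has probability at least $\frac1{11}(5/6)^d\ge N^{-0.2}$.

Survival depends only on the set $Z(A)\setminus H_r$, together with $A$ itself if $A$ is a stray. Each such set has at most $d+1$ elements, and each vertex lies in at most $\sqrt N+1$ of them. A greedy choice gives at least

$$\frac{N^{0.9}-d\sqrt N}{1+(d+1)(\sqrt N+1)}\ge N^{0.3}$$

pieces whose sets are disjoint. These survive independently, so at least two survive with probability at least $1-N^{-2}$.

A surviving stray is an isolated vertex of $G[S]$. If a component $A$ survives, then every vertex of $S\cap\partial A$ has all its neighbours in $\bar A$. The component of $G[S]$ containing $A$ then lies in $\bar A$, which meets no other $r$-piece. So two survivors force $G[S]$ to be disconnected. □

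**Claim 2.6.** *The set $P^*=S_{0.45}\cup(H\cap S)$ satisfies $\nu(P^*)\le Y_R+|H|+\sum_rW_r$.*

*Proof.* A piece $B$ of $P^*$ contains an $R$-piece. If that piece is not clean, then $B$ contains a narrow $r$-piece for some $r$. If this one is not neglected, it has a neighbour $u\in H\cap S\subseteq P^*$. Then $B$ is not a stray, and $u\in B$. So each of the disjoint pieces of $P^*$ contains a clean $R$-piece, a neglected piece or a vertex of $H$. □

*Proof of Theorem 2.1.* Let $T=S_{0.55}\setminus S_{0.45}$. Given $S$, each free vertex of $S$ lies in $T$ with probability $1/10$. Hence

$$\mathbb E|\mathrm{cut}(S)\setminus P|=10\,\mathbb E|\mathrm{cut}(S)\cap T|.$$

Condition on $T$ and on the whole process up to time $0.45$. This fixes $H$ and $Y_R$, while $S\cap T$ is a uniform subset of $T$. We treat $T\cap H$ and $T\setminus H$ separately. Note that deleting vertices outside a set does not increase its number of pieces.

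*Cut vertices in $T\cap H$.* Condition also on $P'=S\setminus(T\cap H)$. What remains is the instance $(G[P'\cup(T\cap H)],P')$. By Claims 2.2 and 2.3, the contribution is at most $b(N^{2/3})+\log_2N+2$.

*Cut vertices in $T\setminus H$.* Condition instead on $S\cap H$. What remains is the instance $(G[P^*\cup(T\setminus H)],P^*)$. Put $N'=N^{1-1/400}$. There are three cases.

- If $\nu(P^*)\le N'$, the conditional contribution is at most $b(N')$.
- If $Y_R>N^{1-1/200}$, the conditional contribution is at most $b(N)$. By Claim 2.4, this case has probability at most $2N^{-1/800}$.
- Otherwise, Claim 2.6 forces $W_r>N^{0.9}$ for some $r$. By Claims 2.2 and 2.5, this case contributes at most $3N(R+1)N^{-2}\le1$ in total.

Taking the supremum over instances gives

$$b(N)\le10\big(2b(N')+2N^{-1/800}b(N)+\log_2N+3\big).$$

Since $b(N)$ is finite, for all $N$ above an absolute constant $N_0$ we obtain

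$$b(N)\le40\,b(N^{1-1/400})+40\log_2N.$$

Choose $a\ge1$ with $40(1-1/400)^a\le1/2$. Induction, starting from $b(N)\le3N$, gives $b(N)\le\max(80,3N_0)(\log_2N)^a$ for all $N\ge2$.

Finally, let $G$ have $n$ vertices, all free, so that $\nu(\emptyset)=n$. For $p\le1/2$, conditioning on $S_{2p}$ gives $\mathbb E|\mathrm{cut}(S_p)|\le b(n)$. For $1/2<p\le2/3$, condition on $S_{2p-1}$ and make it permanent. This gives $\mathbb E|\mathrm{cut}(S_p)\setminus S_{2p-1}|\le b(n)$. The left side equals $\frac{1-p}p\,\mathbb E|\mathrm{cut}(S_p)|$, so $\mathbb E|\mathrm{cut}(S_p)|\le2b(n)$.

If $G[s]$ is disconnected and $v\in\mathrm{piv}(s)$, then $v$ is isolated and the rest of $s$ is connected. Therefore

$$|\mathrm{piv}(s)|\le1\quad\text{whenever $G[s]$ is disconnected and }|s|\ne2. \tag{1}$$

Thus $\mathbb E|\mathrm{piv}(S_p)|\le2b(n)+2$. □

## 3. A positive result for every input law

Small influence leads to learning through low-degree approximation [13]. Here the approximation is in the hidden set rather than in the input, which is why the input law plays no role. We turn it into computable features by random sampling, as in [16], and then use the one-step architecture of [2, Theorem 1.9].

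**Theorem 3.1.** *For every law $\mathcal P_X$ there are $M=\exp(O(\log^{a+2}n))$ sets $s_1,\dots,s_M$ such that, under either prior:*

1. *the span $E$ of $c_{s_1},\dots,c_{s_M}$ satisfies $c(\mathcal F,E)=1-o(1)$;*
2. *one step of noisy gradient descent, training only the output layer of a suitable net, reaches accuracy $1-o(1)$ with size and cost $M^{O(1)}$.*

*The error terms are uniform in $\mathcal P_X$.*

*Proof.* Let $k=\lceil\log^{a+1}n\rceil$, $D=\sum_{j\le k}\binom nj$ and $M=nD$. Draw $s_1,\dots,s_M$ independently from the uniform prior, and put

$$\psi=(c_{s_i})_{i\le M},\qquad\Gamma=\mathbb E_X[\psi\psi^{\mathsf T}],\qquad\varphi=(\Gamma+I)^{-1/2}\psi.$$

Consider the operator $\mathcal Kg=\varphi\cdot\mathbb E_X[g\varphi]$. It is self-adjoint with spectrum in $[0,1]$, and its range lies in $E$. Moreover, $\mathcal Kg=\theta\cdot\psi$ for the vector $\theta$ that minimises $\|g-\theta\cdot\psi\|^2+|\theta|^2$.

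Let $S$ have the uniform prior. We test this minimum, for $g=c_S$, on the vector

$$\theta_i=\frac{\kappa(S,s_i)}M,\qquad\text{where }\kappa(s,s')=\sum_{|\alpha|\le k}\chi_\alpha(s)\chi_\alpha(s').$$

For fixed $S$ and $X$, the variables $\kappa(S,s_i)f_X(s_i)$ are independent, with mean $\sum_{|\alpha|\le k}\hat f_X(\alpha)\chi_\alpha(S)$ and second moment $D$. Also $\mathbb E|\theta|^2=D/M$. By Theorem 2.1,

$$\mathbb E\|c_S-\mathcal Kc_S\|^2\le\mathbb E_X\sum_{|\alpha|>k}\hat f_X(\alpha)^2+\frac{2D}M=O\Big(\frac1{\log n}\Big). \tag{2}$$

Fix sets $s_i$ for which this bound holds.

For the balanced prior, couple $S=S_{1/2}$ with the set $S^\circ$ of the first $n/2$ vertices to arrive. With probability $1-o(1)$, we have $S^\circ=S_p$ for some $p$ in $J=[\frac12-n^{-1/3},\frac12+n^{-1/3}]$. For every graph $G$, the expected number of changes of $p\mapsto f_G(S_p)$ on $J$ is

$$\int_J\frac{\mathbb E|\mathrm{piv}(S_p)|}p\,dp=o(1).$$

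Hence $\mathbb E\|c_S-c_{S^\circ}\|^2=o(1)$. As $I-\mathcal K$ is a contraction, the left side of (2) is $o(1)$ under the balanced prior too. This proves part 1.

For part 2, let the frozen layers compute $\psi$ with $M$ connectivity circuits and then apply $(\Gamma+I)^{-1/2}$, whose entries lie in $[-1,1]$. The output is $w\cdot\varphi(X)$. Use the square loss, with $w^0=0$, $\gamma_0=1/2$, $\sigma=1/M$ and $\Lambda=2\sqrt M$.

Since $|\varphi|\le\sqrt M$, no clipping occurs. The output after one step is $\mathcal Kc_S-\zeta_0\cdot\varphi/2$, and its noise term has mean square at most $1/(4M)$. The mean squared error is therefore $o(1)$, and it bounds the probability of a wrong sign. □

## 4. A counterpart to Theorem 3.1

Polynomial cost is not always enough. Our construction uses a linear code to give the graph many symmetries, in the spirit of the gadgets of Cai, Fürer and Immerman [6]. The final step is the usual comparison with a reference process [1, 3]. Related lower bounds for monotone formulas appear in [10, 11]. There the formula is hidden and the assignment is observed, while here the roles are exchanged.

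**Theorem 4.1.** *There is a law $\mathcal P_X$, supported on split graphs, such that under either prior, noisy gradient descent of cost at most $n^{(\log_2n)/1000}$ has accuracy at most $1/2+o(1)$, for any net and any loss.*

*Proof.* Reserve $q=\lfloor n/4\rfloor$ pairs of vertices $(i,0),(i,1)$, and let $\ell=\lfloor(\log_2n)/3\rfloor$. The binary entropy of $1/100$ is below $1/10$. So for large $n$, the Gilbert–Varshamov bound gives a linear code $Q\subseteq\mathbb F_2^\ell$ of dimension at most $\ell/10$ whose dual has minimum distance at least $\ell/100$.

A *module* is a sequence $i_1,\dots,i_\ell$ of distinct pairs. Its *clauses* are the sets $\{(i_1,z_1),\dots,(i_\ell,z_\ell)\}$ for $z\in Q$. It *fails* on $s$ if $s$ is disjoint from one of its clauses. The probability $\rho$ that it fails on a uniform set satisfies $2^{-\ell}\le\rho\le2^{-0.9\ell}$. Put $K=\lfloor(\ln2)/\rho\rfloor$, so that $K\le2^\ell$ and $(1-\rho)^K\to1/2$.

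Outside the pairs, fix $K|Q|$ disjoint blocks of $\lceil\log_2n\rceil$ vertices, indexed by $(j,z)\in[K]\times Q$. To draw $X$, choose $K$ modules on disjoint sets of pairs, uniformly at random. Put a clique on all vertices outside the blocks. Join each vertex of block $(j,z)$ to the vertices of clause $z$ of module $j$, and to nothing else.

Call $s$ *good* if it meets the clique and every block. Under either prior, $S$ is good with probability $1-o(1)$. For good $s$, the graph $X[s]$ is connected exactly when no module fails.

The group $\mathbb F_2^q$ acts by swapping vertices within pairs, and it preserves goodness and both priors. We may therefore write $S=g\cdot s$, with $s$ drawn from the prior and $g$ uniform. For a fixed good $s$, put $F_X(g)=c_{g\cdot s}(X)$ and $\bar F_X=\mathbb E_gF_X(g)$.

**Claim 4.2.** *Let $\beta=n^{-\ell/200}$. If $|u(X)|\le\Lambda$ for all $X$, then*

$$\mathbb E_g\Big(\mathbb E_X\big[u(X)(F_X(g)-\bar F_X)\big]\Big)^2\le\Lambda^2\beta.$$

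*Proof.* A group element whose restriction to each module lies in $Q$ permutes the clauses, so $F_X$ is invariant under translation by it. Thus, if $\xi\ne0$ and $\hat F_X(\xi)\ne0$, then $\xi$ is supported on the chosen pairs and restricts to a word of $Q^\perp$ on each module. In particular, its weight is at least $\ell/100$.

For fixed $\xi\neq0$, this has probability at most $(K\ell/q)^{\ell/100}\le\beta$. By Parseval and Cauchy–Schwarz, the left side equals

$$\sum_{\xi\ne0}\big(\mathbb E_X[u(X)\hat F_X(\xi)]\big)^2\le\Lambda^2\beta\sum_{\xi}\mathbb E_X\hat F_X(\xi)^2=\Lambda^2\beta.\qquad\square$$

**Claim 4.3.** *Under either prior, $\mathbb E_{s,X}\big[|\bar F_X|\,\mathbf 1_{s\text{ good}}\big]=o(1)$.*

*Proof.* Fix $X$, and let $\rho_j(s)$ be the probability over $g$ that module $j$ fails on $g\cdot s$. For good $s$, we have $\bar F_X=2\prod_j(1-\rho_j)-1$.

Under the uniform prior the $\rho_j$ are independent with mean $\rho$, so the product has mean $1/2+o(1)$. Let $e_i$ be the number of vertices of pair $i$ outside $s$. A union bound gives $\rho_j\le|Q|\prod_i(e_i/2)$, with the product over the pairs of module $j$. Since $\mathbb E(e_i/2)^2=3/8$,

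$$\operatorname{Var}\prod_j(1-\rho_j)\le\sum_j\mathbb E\rho_j^2\le2^\ell\,2^{\ell/5}(3/8)^\ell=o(1).$$

This proves the claim for the uniform prior. The product depends on only $2K\ell=o(\sqrt n)$ vertices, on which the two priors have total variation distance $o(1)$. □

To finish, write the clipped gradient at label $y\in\{-1,1\}$ as $u_0(w,X)+y\,u_1(w,X)$. The coordinates of $u_1$ are bounded by $\Lambda$. For fixed good $s$, define a reference descent by replacing $y$ with $\bar F_X$. This descent does not depend on $g$, so its accuracy, averaged over $g$, is at most $\frac12+\frac12\mathbb E_X|\bar F_X|$.

By the chain rule and Claim 4.2, the Kullback–Leibler divergence of the reference trajectory from the true one, averaged over $g$, is at most

$$\frac{m\tau\Lambda^2\beta}{2\sigma^2}=o(1).$$

By Pinsker's inequality, the two accuracies differ by $o(1)$. Averaging over $s$ and using Claim 4.3 proves the theorem. □

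The theorem covers polynomial nets, running times and clipping ranges with inverse-polynomial noise. It does not cover the exponentially small noise used in the positive results of [2].

## 5. Cross predictability under the uniform prior

The next argument adapts Karpas's Fourier argument for large union-closed families [12], with (1) in place of union-closedness.

**Theorem 5.1.** *Under the uniform prior, for all large $n$ and every law $\mathcal P_X$, we have $\mathrm{Pred}\ge1/(625n^2)$.*

*Proof.* Fix a graph $G$ and write

$$\mu=\hat f_G(\emptyset),\qquad\lambda=\sum_v\hat f_G(\{v\}),\qquad W=\sum_{|\alpha|\le2}\hat f_G(\alpha)^2.$$

Let $I$ be the total influence of $f_G$. Let $I^-$ be $2^{1-n}$ times the number of pairs $(s,v)$ with $G[s]$ disconnected and $v\in\mathrm{piv}(s)$. Then $\lambda=I-2I^-$ and $I\ge3(1-W)$, while (1) gives $I^-\le1-\mu+n^22^{-n}$. Since $2\mu\ge-\frac12-2\mu^2\ge-\frac12-2W$, we obtain

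$$\lambda\ge\tfrac12-5W-o(1).$$

Now let $\Sigma_{\alpha,\alpha'}=\mathbb E_X[\hat f_X(\alpha)\hat f_X(\alpha')]$. By Parseval, $\mathrm{Pred}=\sum_{\alpha,\alpha'}\Sigma_{\alpha,\alpha'}^2$.

If $\mathbb E_XW\ge1/20$, then at most $n^2$ diagonal entries of $\Sigma$ add up to at least $1/20$. Otherwise $\mathbb E_X\lambda\ge1/5$, and the $n^2$ entries indexed by two singletons add up to $\mathbb E_X\lambda^2\ge1/25$. In both cases Cauchy–Schwarz gives the result. □

**Questions/remarks.** Our exponent $a$ is large, and we have not optimised it. It cannot be below 1: with $Q=\{0\}$, the construction of Section 4 realises a tribes function on good sets, and has influence $\Omega(\log n)$. Does Theorem 2.1 hold with $a=1$? If so, the worst-case cost of any fixed accuracy between $1/2$ and $1$ would be exactly $n^{\Theta(\log n)}$. We also do not know whether $\mathrm{Pred}\ge n^{-O(1)}$ always holds under the balanced prior.
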